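\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cXbar}{\bar{\mathcal{X}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{False Equilibria in Multi-Agent Fact Checking\\ with Asymmetric Errors and Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

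\begin{document}
\maketitle

\begin{abstract}
We study a fact-checker that learns, without ground truth, how often statements are fake and how often each agent flags fake and genuine statements. This is the two-class Dawid--Skene model. Each statement is reviewed by a random panel of agents, drawn independently of the statement. We show that the population likelihood of this correctly specified and identifiable model can have non-global local maxima at which both classes have positive weight. They capture batch Expectation-Maximization (EM) started nearby and, with positive probability, an online version with small step-sizes. For specially constructed crowds with very rare fake statements, they occur under independent participation and under uniformly random panels of a fixed size. If a suitable small fraction of the statements goes to all agents and the rest go to random pairs, they occur for \emph{every} large crowd of uniformly informative agents with error rates bounded away from $0$ and $1$. In that case the fact-checker gives the same label to almost all fully reviewed statements. Four agents suffice for a nondegenerate false equilibrium, and three do not.
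\end{abstract}

\section{Introduction}

A fact-checker that relies on imperfect agents must learn how much to trust each of them, and it usually has only their verdicts to learn from. The standard approach, due to Dawid and Skene~\cite{DS}, alternates between guessing the labels from the current reliability estimates and updating the estimates from the guesses. Verma, Mohajer, and Touri~\cite{VMT} analyze a streaming version for symmetric agents who review every statement of a uniform source. They prove convergence to a set of equilibria, conjecture that only the true parameters and their mirror image can be limits, and ask what happens when not all agents take part in every round.

We take up this last question in the general two-class model, where an agent's two kinds of error may have different rates and the prevalence of fake statements is unknown. There are good reasons to expect a positive answer. Several two-component mixtures are known to have no bad local optima, and an agent who is absent for reasons unrelated to the statement introduces no bias. The answer is nevertheless negative. The main contributions are as follows.
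\begin{enumerate}[wide, labelindent=0pt, label=\roman*.]
\item \textit{Standard Random Designs}: Theorem~\ref{thm:random} constructs stable false equilibria when agents participate independently with a common probability, and when each statement goes to a uniformly random panel of a fixed size. These equilibria can lie arbitrarily close to the truth in every coordinate and still overstate the prevalence by any prescribed factor. The examples use large crowds, very rare fake statements, and very low false-alarm rates for the informative agents.
\item \textit{Audit Designs}: Theorem~\ref{thm:audit} shows that the phenomenon does not need extreme parameters. Suppose most statements go to a random pair and a suitable small fraction goes to everyone. Then every large crowd of uniformly informative agents, with error rates bounded away from $0$ and $1$, has a false equilibrium. It labels almost all fully reviewed statements alike. The same holds for any fixed panel size in place of two, provided that fake statements are rare or the agents are weak.
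\item \textit{Smallest Crowd}: By Theorem~\ref{thm:small}, nondegenerate false equilibria first appear with four agents.
\item \textit{Convergence Analysis}: By Theorem~\ref{thm:capture}, in all these examples the online estimator with sufficiently small step-sizes fails with positive probability from every regular initial estimate, including the true parameter.
\end{enumerate}

\textbf{Organization of the Paper}: Section~\ref{sec:problem} gives the model and states Problem~\ref{prob:main}. Section~\ref{sec:estimator} describes the estimator and defines the trapping sets that we look for. The results are in Section~\ref{sec:main} and are proved in Section~\ref{sec:proof}. The supporting lemmas are proved in the appendices.

\textbf{Related Work}: The use of the Kullback--Leibler divergence as a Lyapunov function, and the gradient identity of Lemma~\ref{lem:grad}, follow~\cite{VMT}. The equilibria of the symmetric model with three agents were found in~\cite{VMT3}. Other online forms of EM appear in~\cite{CM,WAKA}. Independent participation is the model of Zhang et al.~\cite{ZCZJ}, who analyze EM from a spectral start, and of Bonald and Combes~\cite{BC}, who give a streaming moment estimator. Both works circumvent the nonconcavity of the likelihood.

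Global convergence of population EM is known for mixtures of two Gaussians~\cite{XHM16,DTZ17} and for the Gaussian model with one latent variable~\cite{DDK}; see also~\cite{DTZ18} for the naive Bayes model. For univariate Gaussian location mixtures with free weights and at least the true number of components, every local maximum is global~\cite{UGM}. Fixing unequal weights in a two-Gaussian mixture can create false fixed points, which disappear when the weights are learned~\cite{XHM18}. In our examples the weight is learned.

On the negative side, Jin et al.~\cite{JZBWJ} construct bad local maxima for three or more Gaussians. As they do, we locate an optimum by comparing the interior of a region with its boundary. The critical points of latent class likelihoods for arbitrary data, which need not follow the model, are studied in~\cite{FHRZ,KRS}. The closest result is that of Zhang, Poupart, and Trimponias~\cite{ZPT}. For two Bernoulli product components under full participation, they find population local optima at which one component has weight zero. These trap gradient descent, but EM escapes them in their experiments. We know of no earlier example, in an identifiable two-class Dawid--Skene model with all parameters free, of a non-global population maximum that gives both classes positive weight and is stable for EM.

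\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\bar a=1-a$, and $\logit a=\log(a/\bar a)$. The divergence between Bernoulli laws with means $a$ and $b$ is $\kl(a,b)$. For $a,b>0$ put
\[
\psi(a,b):=a\log(a/b)-a+b,\qquad\text{so that}\qquad 0\le\psi(a,b)\le (a-b)^2/b .
\]
This function is convex and homogeneous of degree one, hence subadditive. Probabilities and expectations are taken under the true parameter.

\section{Problem Formulation}\label{sec:problem}
A source emits independent statements with hidden labels $S(t)\in\{0,1\}$. The label $1$ means \emph{fake}, and $p=\Pr(S(t)=1)$ is the \emph{prevalence}.

\textbf{Model for the fact checker:} At time $t$, a panel $A(t)\subseteq[n]$ is drawn from a law $\omega$, called the \emph{design}, independently of everything else. Each agent $i\in A(t)$ returns a verdict $R_i(t)\in\{0,1\}$, where $1$ is a \emph{flag} and $0$ is an \emph{approval}. Given the labels, the verdicts are independent, with
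\[
\Pr(R_i=1\mid S=1)=\alpha_i,\qquad \Pr(R_i=1\mid S=0)=\beta_i .
\]
The true parameter $\theta^*=(p,\alpha,\beta)$ lies in $\cX:=(0,1)^{2n+1}$. A candidate parameter is written $\theta=(q,x,z)$ and lies in $\cXbar:=(0,1)\times[0,1]^{2n}$. The following assumption is in force throughout.

\begin{assum}\label{as:design}
We have $n\ge3$, and every three agents lie in a common panel of positive probability.
\end{assum}

\textbf{Properties of the output distribution:} An observation is a pair $o=(A,r)$ with $\omega(A)>0$ and $r\in\{0,1\}^A$. Its probability under $\theta$ is
\[
g_\theta(o)=\omega(A)\big(q\,b_x(o)+\bar q\,b_z(o)\big),\qquad b_x(o):=\prod_{i\in A}x_i^{r_i}\bar x_i^{\,1-r_i}.
\]
The \emph{mirror image} $(\bar q,z,x)$ of $\theta$ gives the same law. Let $\cS$ consist of $\theta^*$ and its mirror image. Call $\theta$ \emph{regular} if $\theta\in\cX$ and $x_i\ne z_i$ for at least three agents. The next fact is classical, and we include its proof in Appendix~\ref{app:basic}.

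\begin{lem}\label{lem:ident}
If $\theta$ is regular, then the only other point of $\cXbar$ with the law $g_\theta$ is its mirror image, and the differential of $\theta\mapsto g_\theta$ is injective at $\theta$.
\end{lem}

Maximizing the population log-likelihood is the same as minimizing
\[
V(\theta):=\Dkl(g_{\theta^*}\|g_\theta)=\sum_o\psi\big(g_{\theta^*}(o),g_\theta(o)\big).
\]
For regular $\theta^*$, this function vanishes exactly on $\cS$.

\begin{prob}\label{prob:main}
Let $\theta^*$ be regular. Does every local minimizer of $V$ in $\cXbar$ belong to $\cS$? Does the online estimator of the next section converge to $\cS$ almost surely?
\end{prob}

\section{Estimator}\label{sec:estimator}
Under $\theta$, the posterior probability that a statement is fake is
\[
\sigma=\sigma(o,\theta):=\frac{q\,b_x(o)}{q\,b_x(o)+\bar q\,b_z(o)},
\]
and the fact-checker announces $\hat S=\ind{\sigma\ge1/2}$. On receiving the observation $O(t+1)$, it updates its estimate by
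\begin{equation}\label{eq:update}
\theta(t+1)=\theta(t)+\eta_t\,\tilde f\big(O(t+1),\theta(t)\big),
\end{equation}
where the coordinates of $\tilde f(o,\theta)$ are
\[
\tilde f_q=\sigma-q,\qquad \tilde f_{x_i}=\ind{i\in A}\,\sigma\,(r_i-x_i),\qquad \tilde f_{z_i}=\ind{i\in A}\,\bar\sigma\,(r_i-z_i).
\]
If $A=[n]$, $q=\frac12$, and $x_i=\bar z_i$ for all $i$, then $\tilde f_{z_i}-\tilde f_{x_i}$ is the increment used in~\cite{VMT}.

\begin{lem}\label{lem:grad}
Wherever $V$ is finite, the mean field $f(\theta):=\E\tilde f(O,\theta)$ satisfies $f_j(\theta)=-\theta_j\bar\theta_j\,\partial_jV(\theta)$ for every coordinate $j$.
\end{lem}
The proof is in Appendix~\ref{app:basic}. The zeros of $f$ are the fixed points of the population EM map~\cite{DS,DLR},
\begin{equation}\label{eq:em}
q\mapsto\E\sigma,\qquad x_i\mapsto\frac{\E[\sigma R_i\mid i\in A]}{\E[\sigma\mid i\in A]},\qquad z_i\mapsto\frac{\E[\bar\sigma R_i\mid i\in A]}{\E[\bar\sigma\mid i\in A]} .
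\end{equation}
We use the standard fact that this map never increases $V$~\cite{DLR}.

\subsection{The Step Size}
\begin{assum}\label{as:step}
The step-sizes $\eta_t\in(0,1)$ are non-increasing, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.
\end{assum}
Since $\eta_t<1$, an estimate that starts in $\cX$ stays there.

\subsection{The Trapping Sets}
\begin{defn}
A nonempty compact set $\cK\subset\cXbar$ on which $V$ is finite is a \emph{trap} if
\[
0<\min_{\cK}V<\min_{\partial\cK}V,
\]
where the boundary is taken relative to $\cXbar$.
\end{defn}
On $\cK$, the function $V$ depends continuously on $g_{\theta^*}$. Hence a trap survives small changes of $\theta^*$. Almost surely it also survives, for all large sample sizes, the replacement of $g_{\theta^*}$ by the empirical law.

\section{Main Results}\label{sec:main}
Our first theorem concerns the two most common random designs.

\begin{thm}[Random designs]\label{thm:random}
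Let $\delta>0$ and $M>1$. For each of the following kinds of design, there are a number $n\ge4$, a design of that kind, and a regular $\theta^*$ for which $V$ has a trap $\cK\subset\cX$:
\begin{enumerate}[label=(\alph*)]
\item the agents participate independently, all with the same probability;
\item the panel is uniform among the subsets of $[n]$ of a fixed size.
\end{enumerate}
Every $\theta\in\cK$ satisfies $\|\theta-\theta^*\|_\infty\le\delta$ and $q\ge Mp$. In case (a), every agent has $\alpha_i>2/3$ and $\beta_i<\delta$.
\end{thm}

Thus no fixed absolute accuracy of initialization guarantees the success of~\eqref{eq:em}. The prevalence in these examples is extremely small, and the crowd in (b) contains many uninformative agents.

The next theorem needs no special crowd. In the \emph{$(k,w)$-audit design}, a statement is \emph{audited} by all $n$ agents with probability $w$. Otherwise it goes to a uniformly random \emph{routine} panel of $k$ agents. Exchanging the names of both the labels and the verdicts if necessary, we may assume $p\le\frac12$.

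\begin{thm}[Audit designs]\label{thm:audit}
For every integer $k\ge2$ and $c\in(0,\frac12)$, there is $\eps_0>0$ with the following property. Let $p\in(0,\frac12]$ and $\Delta\in(0,1)$, and suppose that
\[
k=2\qquad\text{or}\qquad p\Delta\le\eps_0 .
\]
Then there is $C=C(k,c,p,\Delta)$ such that, for every $n$, every $w\in[C/n,1/C]$, and every crowd with
\[
c\le\beta_i<\alpha_i\le1-c,\qquad c\Delta\le\alpha_i-\beta_i\le\Delta\qquad(i\in[n]),
\]
the $(k,w)$-audit design has a trap $\cK$. For all $\theta\in\cK$ and both $s\in\{0,1\}$,
\[
V(\theta)\ge wn/C,\qquad \Pr\big(\hat S=1\mid A=[n],\,S=s\big)\le e^{-n/C}.
\]
\end{thm}

Inside this trap, almost every audited statement is declared genuine, whether it is or not. Inside its mirror image, almost every one is declared fake. With the true parameter, the error probability on an audited statement is exponentially small in $n$.

\begin{thm}[Smallest crowd]\label{thm:small}
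If $n=3$ and $\theta^*$ is regular, then every regular zero of $f$ belongs to $\cS$, for every design satisfying Assumption~\ref{as:design}. If $n=4$, there are a regular $\theta^*$ with $p=\frac12$ and a $(2,w)$-audit design with a trap consisting of regular points.
\end{thm}

The last theorem describes what a trap does to the algorithms.

\begin{thm}[Capture]\label{thm:capture}
Let $n\ge4$, let $\cK$ be a trap, and let $\cZ$ be the set of minimizers of $V$ on $\cK$.
\begin{enumerate}[label=(\roman*)]
\item Each point of $\cZ$ is a non-global local maximizer of the population likelihood and a fixed point of~\eqref{eq:em}. Population EM started in some neighborhood of $\cZ$ never leaves $\cK$.
\item For every regular $\theta(0)$, there is $\eta_{\max}>0$ such that, under Assumption~\ref{as:step} with $\eta_0\le\eta_{\max}$, the estimator~\eqref{eq:update} satisfies
\[
\Pr\big(\theta(t)\in\cK\text{ for all large }t\big)>0 .
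\]
\end{enumerate}
\end{thm}

A trap is at positive distance from $\cS$, so both questions of Problem~\ref{prob:main} have negative answers in general. The data are not at fault: the moment formulas of Appendix~\ref{app:basic} give a consistent estimator in all our examples.

\section{Proof of Main Theorems}\label{sec:proof}
The proofs are arranged as follows.
\begin{enumerate}[wide, labelindent=5pt, label=(\arabic*)]
\item Lemmas~\ref{lem:stay} and~\ref{lem:reach} show that the estimator can reach a trap and then stay in it. This gives Theorem~\ref{thm:capture}.
\item For Theorem~\ref{thm:random}, we make the likelihood enforce two algebraic equations that have exactly two solutions. Lemma~\ref{lem:poisson} builds a barrier around the false solution in a Poisson limit. Lemma~\ref{lem:finite} transfers it to a finite crowd in which each agent has its own parameters.
\item For Theorem~\ref{thm:audit}, the audits hold one class at the agents' overall flag rates. Lemma~\ref{lem:routine} shows that the routine panels then keep the other class at a place that audited statements almost never visit.
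\item For Theorem~\ref{thm:small}, the pairs confine the estimate to a curve, and Lemma~\ref{lem:four} finds a false minimum along it.
\end{enumerate}

\subsection{Stochastic Approximation}
For a trap $\cK$, write $V_{\min}=\min_\cK V$ and $B=\min_{\partial\cK}V-V_{\min}$. Let $\mathcal U$ be the set of interior points of $\cK$ that lie in $\cX$ and satisfy $V<V_{\min}+B/2$. It is open and nonempty. The next two lemmas adapt the usual argument for attainable attractors~\cite{Ben}. They are proved in Appendix~\ref{app:sa}.

\begin{lem}\label{lem:stay}
Under Assumption~\ref{as:step}, the following holds for all large $t_0$. On the event $\theta(t_0)\in\mathcal U$, the conditional probability that $\theta(t)\in\cK$ for all $t\ge t_0$ is at least $1/4$.
\end{lem}

\begin{lem}\label{lem:reach}
Let $n\ge4$ and let $\theta(0)$ be regular. There is $\eta_{\max}>0$ such that, under Assumption~\ref{as:step} with $\eta_0\le\eta_{\max}$, we have $\Pr(\theta(t)\in\mathcal U)>0$ for all large $t$.
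\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
Part (ii) follows from the two lemmas. For (i), the set $\cZ$ lies in the relative interior of $\cK$, so its points are local minimizers with $V>0$. At such a point, $\partial_jV=0$ unless $\theta_j\in\{0,1\}$. Hence $f=0$ by Lemma~\ref{lem:grad}, and the point is fixed by~\eqref{eq:em}.

The map~\eqref{eq:em} is continuous on $\cK$, because its denominators are positive when $0<q<1$. The sets $\{\theta\in\cK:V(\theta)\le V_{\min}+s\}$ are neighborhoods of $\cZ$ that shrink to $\cZ$ as $s\downarrow0$. For small $s$, such a set is therefore mapped into $\cK$. Since $V$ does not increase, it is mapped into itself.
\end{proof}

\subsection{Random Designs}\label{sec:random}
The function $\varphi(u)=(1-u)(1+u)^2$ increases on $(0,\frac13)$, decreases on $(\frac13,1)$, and has maximum $32/27$. So there are $u_*<\frac13<u_\circ$, as close to $\frac13$ as we like, with $\varphi(u_*)=\varphi(u_\circ)=:\varphi_0\in(1,2)$. For $a=(a_1,a_2)\in(0,1)^2$ put
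\[
\xi_1(a)=\log\frac{\varphi_0a_1}{a_2^2},\qquad \xi_2(a)=\log\frac{\bar a_2}{\bar a_1^2}.
\]
The equation $\xi_2=0$ says that $a=(1-u,1-u^2)$, and then $\xi_1=\log(\varphi_0/\varphi(u))$. Hence $\xi_1=\xi_2=0$ holds at exactly two points,
\[
a^*=(1-u_*,\,1-u_*^2),\qquad a^\circ=(1-u_\circ,\,1-u_\circ^2).
\]
These will be the true and the false detection rates of two groups of agents.

Let $k_j$ and $l_j$ count the flags and the approvals from group $j\in\{1,2\}$, and put
\[
K=2k_1+k_2,\qquad L=l_1+2l_2 .
\]
Given integers $\Lambda,m,L_0$ and a number $\varrho>0$, define the following functions of the four counts:
\[
W=\frac{\Lambda^{k_1+k_2+l_1+l_2}\,\varphi_0^{-k_1}}{k_1!\,k_2!\,l_1!\,l_2!},\qquad
e^{h}=\varrho\,(\varphi_0a_1)^{k_1}a_2^{k_2}\,\bar a_1^{\,l_1}\bar a_2^{\,l_2}.
\]
With $y:=\log\varrho+m\log a_2+L_0\log\bar a_1$, we have
\begin{equation}\label{eq:h}
h=y+(K-m)\log a_2+(L-L_0)\log\bar a_1+\xi_1(a)\,k_1+\xi_2(a)\,l_2 .
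\end{equation}
Let $\varrho^*$ and $\varrho^\circ$ be the values of $\varrho$ that give $y=0$ at $a^*$ and $a^\circ$. Let $h^*$ and $h^\circ$ be the corresponding functions $h$.

Here is the idea. On the layer $\{K=m\}$, the quantity $h$ will be the posterior log-odds. Both $h^*$ and $h^\circ$ vanish on the whole set $\{K=m,L=L_0\}$. We arrange that this set carries a large share of the information, and that $k_1$ and $l_2$ vary widely on it. By~\eqref{eq:h}, a good fit then forces $\xi_1$ and $\xi_2$ to be small.

Let $W_0$ be the sum of $W$ over $\{K=m,L=L_0\}$. Put
\[
\psi_0=\min\{\psi(2,1+e),\,\psi(2,1+e^{-1})\}>0,\qquad \tilde\psi(h)=\min\{\psi(2,1+e^h),\,\psi_0\}.
\]
The function $\tilde\psi$ is Lipschitz and equals $\psi_0$ for $|h|\ge1$. Let $Z_\gamma$ be normal with mean $-\gamma^2/2$ and variance $\gamma^2$, so that $Z_0=0$. Only design (b) will need $\gamma\ne0$.

\begin{lem}\label{lem:poisson}
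Given $\delta$ and $M$, one can choose $u_*,u_\circ,\Lambda,L_0$, an integer $m\ge3$, and a compact set $\cC\subset(0,\infty)\times(0,1)^2$ containing $(\varrho^\circ,a^\circ)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\varrho\ge M\varrho^*$ and $\|a-a^*\|_\infty\le\delta/2$ on $\cC$;
\item $\sum_{K\ge m}W\,\psi\big(\ind{K=m}+e^{h^*},\ \ind{K=m}+e^{h^\circ}\big)\le\psi_0W_0/4$;
\item $\sum_{K=m,\,L=L_0}W\,\E\tilde\psi(h+Z_\gamma)\ge\psi_0W_0/2$ for all $(\varrho,a,\gamma)\in\partial(\cC\times[-2,2])$.
\end{enumerate}
The sums run over the four counts.
\end{lem}

Fix these choices and let $N$ be large. Groups $1$ and $2$ have $N$ agents each. In design (a) there are no other agents, and each agent participates with probability $\Lambda/N$. In design (b) a third group brings the crowd to $n=N^2$, and the panel size is $\Lambda N$. For a small $\eps>0$, the true parameters are
\[
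p=\varrho^*\eps^m,\qquad
(\alpha_i,\beta_i)=
\begin{cases}
(a_1^*,\ \eps^2/\varphi_0)&\text{in group 1},\\
(a_2^*,\ \eps)&\text{in group 2},\\
(\frac12,\ \frac12)&\text{in group 3}.
\end{cases}
\]
Let $n_j$ be the number of panel members from group $j$, with $n_3=0$ in design (a). As $\eps\to0$,
\begin{equation}\label{eq:bbeta}
b_\beta(o)=\eps^{K}\varphi_0^{-k_1}2^{-n_3}(1+O(\eps)).
\end{equation}
For $\varrho>0$ and $x\in(0,1)^n$, this leads us to define
\[
Q_{\varrho,x}(o)=\omega(A)\big(\varrho\,b_x(o)+\ind{K=m}\varphi_0^{-k_1}2^{-n_3}\big),\qquad
H(\varrho,x)=\sum_{o:\,K\ge m}\psi\big(Q_{\varrho^*,\alpha}(o),Q_{\varrho,x}(o)\big).
\]

\begin{lem}\label{lem:finite}
In both designs, for large $N$, there is a compact set $\cC'\subset(0,\infty)\times(0,1)^n$ such that $\min_{\cC'}H<\min_{\partial\cC'}H$. On it, $\varrho\ge M\varrho^*$ and $\|x-\alpha\|_\infty\le\delta$.
\end{lem}
Both lemmas are proved in Appendix~\ref{app:random}.

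\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix $N$ and $\cC'$, and choose numbers $H_1,H_2$ with $\min_{\cC'}H<H_1<H_2<\min_{\partial\cC'}H$. Write $q=\varrho\eps^m$ and $z_i=\zeta_i\beta_i$. For $s\in(0,\frac12)$, let
\[
\cK=\{\theta:\ (\varrho,x)\in\cC',\ |\zeta_i-1|\le s\text{ for all }i\}.
\]
Split $V=V_{<}+V_{\ge}$ according to whether the observation has $K<m$ or $K\ge m$. Both parts are nonnegative.

As $\eps\to0$, each $\eps^{-m}g_\theta(o)$ with $K\ge m$ converges uniformly to a positive continuous function of $(\varrho,x,\zeta)$. By~\eqref{eq:bbeta}, the limit is $Q_{\varrho,x}(o)$ when all $\zeta_i=1$. Hence $\eps^{-m}V_\ge$ converges uniformly to a continuous function that equals $H$ when all $\zeta_i=1$. We can therefore fix $s$ so that, for small $\eps$,
\[
V\ge H_2\,\eps^m\quad\text{at all points of $\cK$ with }(\varrho,x)\in\partial\cC'.
\]

On the rest of $\partial\cK$, some agent has $|\zeta_i-1|=s$. Since $m\ge3$, the event $\{i\in A,R_i=1\}$ has probability $(\Lambda/N)\beta_i(1+O(\eps))$ under $\theta^*$ and $(\Lambda/N)\zeta_i\beta_i(1+O(\eps))$ under $\theta$. By subadditivity of $\psi$, the value $V$ is at least a positive constant times $\eps^2$. This again exceeds $H_2\eps^m$ for small $\eps$.

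Now take $z=\beta$, and let $(\varrho,x)$ minimize $H$ on $\cC'$. For every observation, $g_{\theta^*}(o)-g_\theta(o)=O(\eps^m)$. If $K<m$, then $g_\theta(o)$ is at least a constant times $\eps^{m-1}$. The bound $\psi(a,b)\le(a-b)^2/b$ gives $V_<=O(\eps^{m+1})$. So $V\le H_1\eps^m$ at this point for small $\eps$, and $\min_\cK V<\min_{\partial\cK}V$.

For small $\eps$, the parameter $\theta^*$ is regular, $\cK\subset\cX$, and $Mp\le q<1-p$ on $\cK$. Thus $\cK$ misses $\cS$, and $V>0$ on $\cK$ by Lemma~\ref{lem:ident}. The remaining claims hold once $s$ and $\eps$ are small compared with $\delta$.
\end{proof}

\subsection{Audit Designs}\label{sec:audit}
Let $\mu_i=p\alpha_i+\bar p\beta_i\in[c,1-c]$ be the overall flag rate of agent $i$. Let $\E_k$ denote expectation over a routine panel and its verdicts. For $(q,x)\in[0,1]^{n+1}$, define
\[
\Gamma(q,x)=\E_k\log\Big(\bar q+q\,\frac{b_x}{b_\mu}\Big),\qquad
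\lambda_i=\frac{(\alpha_i-\beta_i)(x_i-\mu_i)}{\mu_i\bar\mu_i},\qquad
\lambda(x)=\frac1n\sum_i\lambda_i .
\]
Thus $\Gamma$ is the gain in log-likelihood on routine panels from adding a class $x$ to the single class $\mu$. It is continuous with values in $[-\infty,\infty)$. Let $\Gamma^*$ be its maximum subject to $\lambda(x)\le0$.

\begin{lem}\label{lem:routine}
For a suitable $\eps_0(k,c)>0$, the following holds under the assumptions of Theorem~\ref{thm:audit} on $p$, $\Delta$, and the crowd. There are $\delta_0,c_1,\tau\in(0,\frac12]$, depending only on $(k,c,p,\Delta)$, such that every point of
\[
\cG:=\{(q,x)\in[0,1]^{n+1}:\ \lambda(x)\le0,\ \Gamma(q,x)\ge\Gamma^*-\delta_0\}
\]
satisfies $c_1\le q\le1-c_1$, $\lambda(x)<0$, and
\begin{equation}\label{eq:reject}
\E\big[(b_x/b_\mu)^\tau\mid A=[n],\,S=s\big]\le e^{-c_1n}\qquad(s=0,1).
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:audit}.

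\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Put $t_i=|\logit z_i-\logit\mu_i|$ and $\delta_1=\min\{c_1,\delta_0/(16k)\}$. Let
\[
\cK=\cG\times\Big\{z\in(0,1)^n:\ \frac1n\sum_it_i\le\delta_1\Big\}.
\]
This is a compact subset of $\cXbar$ on which $V$ is finite. By Lemma~\ref{lem:routine}, each point of $\partial\cK$ satisfies $\Gamma=\Gamma^*-\delta_0$ or $\frac1n\sum_it_i=\delta_1$.

Every observation satisfies $|\log b_z-\log b_\mu|\le\sum_{i\in A}t_i$. On $\cK$, this gives
\begin{equation}\label{eq:routinepart}
\Big|\E_k\log\frac{qb_x+\bar qb_z}{b_\mu}-\Gamma(q,x)\Big|\le k\delta_1 .
\end{equation}
Together with~\eqref{eq:reject}, it also bounds the posterior odds $\Xi=qb_x/(\bar qb_z)$:
\begin{equation}\label{eq:odds}
\E[\Xi^\tau\mid A=[n],\,S=s]\le c_1^{-1}e^{\tau\delta_1n-c_1n}\le c_1^{-1}e^{-c_1n/2}.
\end{equation}
For audited statements,
\begin{equation}\label{eq:auditpart}
\E\Big[\log\frac{qb_x+\bar qb_z}{b_\mu}\Bigm|A=[n]\Big]
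=-\sum_i\kl(\mu_i,z_i)+\log\bar q+\E[\log(1+\Xi)\mid A=[n]].
\end{equation}
Since $\log(1+\Xi)\le\Xi^\tau/\tau$, the sum of the last two terms is bounded in absolute value by $C_1:=\log(1/c_1)+1/(\tau c_1)$.

Let $V_0$ be the value of $V$ when $x=z=\mu$. Take $C$ so large that $w\le\frac12$ and $wC_1\le\delta_0/16$. Then \eqref{eq:routinepart} and \eqref{eq:auditpart} give, on $\cK$,
\begin{equation}\label{eq:Vapprox}
\Big|V-V_0+(1-w)\Gamma(q,x)-w\sum_i\kl(\mu_i,z_i)\Big|\le\frac{\delta_0}8 .
\end{equation}
Write $V_1=V_0-(1-w)\Gamma^*$. At a point with $\Gamma=\Gamma^*$ and $z=\mu$, we get $V\le V_1+\delta_0/8$. At a point with $\Gamma=\Gamma^*-\delta_0$, we get $V\ge V_1+3\delta_0/8$.

It remains to treat the points with $\frac1n\sum_it_i=\delta_1$. As a function of $\logit z_i$, the divergence $\kl(\mu_i,z_i)$ has second derivative $z_i\bar z_i\ge c^2e^{-t_i}$. So it is at least $c^2(e^{-t_i}-1+t_i)$. Jensen's inequality gives $\sum_i\kl(\mu_i,z_i)\ge nc^2\delta_1^2/3$. Since $wn\ge C$, inequality~\eqref{eq:Vapprox} again yields $V\ge V_1+3\delta_0/8$ for large $C$. Hence $\min_\cK V<\min_{\partial\cK}V$.

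Finally, write $I$ for mutual information. The divergence from the true law of the full verdict vector $R$ to the product of its marginals is
\[
J=\sum_iI(R_i;S)-I(R;S)\ge 2np\bar p\,c^2\Delta^2-\log2,
\]
by Pinsker's inequality. By~\eqref{eq:auditpart}, $V\ge w(J-C_1)$ on $\cK$. The range of $w$ forces $n\ge C^2$, so $V\ge wn/C>0$ for large $C$. The bound on $\Pr(\hat S=1\mid A=[n],S=s)$ follows from~\eqref{eq:odds} and Markov's inequality, because $\hat S=1$ means $\Xi\ge1$.
\end{proof}

\subsection{Small Crowds}\label{sec:small}
Take $n=4$, $p=\frac12$, $\alpha_i=3\eps$, and $\beta_i=\eps$. In the $(2,w)$-audit design, $V=(1-w)U+wD$, where $U$ is the average divergence on pairs and $D$ is the divergence on the full panel. We have $U=0$ exactly when all verdicts have mean $2\eps$ and all pairs have covariance $\eps^2$. By~\eqref{eq:moments}, the solutions with $x_1>z_1$ are the points $\theta_s$ given by
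\[
x_i=s,\qquad z_i=2\eps-\frac{\eps^2}{s-2\eps},\qquad q=\frac{\eps^2}{\eps^2+(s-2\eps)^2}.
\]
The true parameter is $\theta_{3\eps}$. The next lemma is proved in Appendix~\ref{app:four}.

\begin{lem}\label{lem:four}
For small $\eps$, the function $s\mapsto D(\theta_s)$ is continuously differentiable on $[0.9,1]$. Its derivative is negative at $0.9$ and positive at $1$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $n=3$. The law of the verdicts of any panel is a linear image of the law of $(R_1,R_2,R_3)$. So $V$ is a convex function of the latter, which ranges in a simplex of dimension $7$. By Lemma~\ref{lem:ident}, the seven parameters are local coordinates on this simplex near a regular point. A regular zero of $f$ is therefore a critical point of the convex function. Hence it has $V=0$ and lies in $\cS$.

Let $n=4$, and fix $\eps$ as in Lemma~\ref{lem:four}. There is $s_1\in(0.9,1)$ such that the minimum $D_0$ of $D(\theta_s)$ on $[0.9,s_1]$ is smaller than both endpoint values. Let
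\[
\cK=\{\theta:\ 0.9\le x_1\le s_1,\ \|\theta-\theta_{x_1}\|_\infty\le r\},
\]
with $r$ so small that $\cK\subset\cX$ and $x_i>z_i$ on $\cK$ for all $i$. On $\partial\cK$, the function $U$ vanishes only at $\theta_{0.9}$ and $\theta_{s_1}$, where $D>D_0$. So $U$ is bounded below by a positive constant on the compact set $\partial\cK\cap\{D\le D_0\}$. For small $w$, it follows that $V>wD_0$ on all of $\partial\cK$, while $V=wD_0$ at a point of $\cK$. Since $\cK$ misses $\cS$, it is a trap.
\end{proof}

\section{Conclusion and future work}
Partial participation can give the two-class Dawid--Skene likelihood stable false equilibria, even when the model is correct, the parameters are identifiable, and the panels are independent of the statements. Under the two standard random designs, our examples need extreme parameters. Under audit designs they do not, and the false equilibrium makes the audits useless.

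We have not determined whether traps can occur under full participation, or under the two random designs with moderate parameters. Our constructions use asymmetric estimates and a learned prevalence, so they do not bear on the conjecture of~\cite{VMT} for symmetric agents and a known uniform source. It would also be useful to estimate the probability of capture, which Theorem~\ref{thm:capture} only shows to be positive.

\appendix

\section{Identifiability and the Mean Field}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:ident}]
By Assumption~\ref{as:design}, the moments of the verdicts up to order three are linear functions of $g_\theta$. Put $y_i=\sqrt{q\bar q}\,(x_i-z_i)$. Under $\theta$, the means and the central moments with distinct indices are
\begin{equation}\label{eq:moments}
m_i=qx_i+\bar qz_i,\qquad C_{ij}=y_iy_j,\qquad C_{ijl}=y_iy_jy_l\,\frac{1-2q}{\sqrt{q\bar q}} .
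\end{equation}
Say $y_1y_2y_3\ne0$. Then $y_1^2=C_{12}C_{13}/C_{23}$ and $y_i=C_{1i}/y_1$ for $i\neq1$. Next, $C_{123}$ determines $q$, since $q\mapsto(1-2q)/\sqrt{q\bar q}$ is a diffeomorphism from $(0,1)$ to $\R$. Finally,
\[
x_i=m_i+y_i\sqrt{\bar q/q},\qquad z_i=m_i-y_i\sqrt{q/\bar q}.
\]
The two signs of $y_1$ give $\theta$ and its mirror image. With the sign fixed, these formulas give a smooth local left inverse of $\theta\mapsto g_\theta$. So the differential is injective.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
We have $x_i\bar x_i\,\partial_{x_i}b_x=\ind{i\in A}(r_i-x_i)\,b_x$, and likewise for $z_i$. Also $q\bar q\,\partial_q\log g_\theta=\bar q\sigma-q\bar\sigma=\sigma-q$. Thus
\begin{equation}\label{eq:score}
\tilde f_j(o,\theta)=\theta_j\bar\theta_j\,\partial_j\log g_\theta(o)
\end{equation}
for every $j$. Taking expectations proves the lemma.
\end{proof}

\section{Proof of Stochastic Approximation Lemmas}\label{app:sa}
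\begin{proof}[Proof of Lemma~\ref{lem:stay}]
The polynomials $g_\theta(o)$ are positive on a compact neighborhood of $\cK$ in $\R^{2n+1}$, so $V$ has bounded first and second derivatives there. Since $\|\tilde f\|_\infty\le1$, a step from $\cK$ at a time $t\ge t_0$ stays in this neighborhood if $t_0$ is large.

Let $T$ be the first time after $t_0$ at which $\theta(t)\notin\cK$. By Lemma~\ref{lem:grad}, $\langle\nabla V,f\rangle\le0$. So Taylor's formula gives, for $t_0\le t<T$,
\[
\E[V(\theta(t+1))\mid\theta(0),\dots,\theta(t)]\le V(\theta(t))+C\eta_t^2 .
\]
The exit step crosses $\partial\cK$, so $V(\theta(T))\ge V_{\min}+B-C\eta_{t_0}$ if $T<\infty$. Hence
\[
V(\theta(t\wedge T))-V_{\min}+C\eta_{t_0}+C\sum_{s\ge t\wedge T}\eta_s^2
\]
is a nonnegative supermartingale that reaches $B$ if $T<\infty$. For large $t_0$, its initial value is at most $3B/4$. The maximal inequality bounds the probability of exit by $3/4$.
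\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Let $\theta$ be regular and $v\ne0$. By~\eqref{eq:score}, the numbers $\langle\tilde f(o,\theta),v\rangle$ have mean zero under $g_\theta$. By Lemma~\ref{lem:ident}, they are not all zero. So one of them is positive.

The non-regular points of $\cX$ lie in finitely many subspaces of codimension $n-2\ge2$. Hence the regular points form a dense, open, path-connected subset of $\cX$. Join $\theta(0)$ to a point $\theta'\in\mathcal U$ by a path of regular points. Choose $\rho>0$ so that the closed $2\rho$-neighborhood of the path is regular and the closed $2\rho$-ball about $\theta'$ lies in $\mathcal U$. By compactness, there is $\kappa\in(0,1)$ such that
\[
\max_o\,\langle\tilde f(o,\theta),v\rangle\ge\kappa\|v\|_2
\]
for all $v$ and all $\theta$ in that neighborhood. Put $\eta_{\max}=\kappa\rho/(2n+1)$.

Mark finitely many points along the path, from $\theta(0)$ to $\theta'$, with consecutive marks at most $\rho$ apart. Suppose the estimate is at distance $d\in[\rho,2\rho]$ from the current mark. Then some observation reduces $d^2$ by at least
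\[
2\kappa\eta_td-(2n+1)\eta_t^2\ge\kappa\rho\,\eta_t .
\]
Since $\sum_t\eta_t=\infty$, finitely many such observations bring the distance below $\rho$, and we pass to the next mark. At the last mark, we continue with the same rule and use any observation when $d<\rho$. Each step has length at most $\rho$, so the estimate stays within $2\rho$ of $\theta'$ from then on. Every finite initial part of this sequence of observations has positive probability.
\end{proof}

\section{Proof of Results on Random Designs}\label{app:random}
We choose $L_0$ and $m$ as modes of exponentially tilted laws, using the following fact.

\begin{lem}\label{lem:mode}
Let $Y_1,Y_2$ be independent Poisson variables with means $\nu_1,\nu_2\ge1$, and let $j_0$ be a mode of $Y_1+2Y_2$. Given $Y_1+2Y_2=j_0$, each value of $Y_2$ has probability at most $C/\sqrt{\min(\nu_1,\nu_2)}$, where $C$ is absolute. Moreover, $j_0\to\infty$ as $\nu_1+\nu_2\to\infty$.
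\end{lem}
\begin{proof}
By Chebyshev's inequality, the mode has probability at least $c/\sqrt{\nu_1+\nu_2}$ for an absolute $c>0$. Each value of $(Y_1,Y_2)$ has probability at most $C/\sqrt{\nu_1\nu_2}$. Dividing gives the first claim. The second holds because any fixed value of $Y_1+2Y_2$ has probability exponentially small in $\nu_1+\nu_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let
\[
F_j=\sum_{2k_1+k_2=j}\frac{\Lambda^{k_1+k_2}\varphi_0^{-k_1}}{k_1!\,k_2!},\qquad
G_j=\sum_{l_1+2l_2=j}\frac{\Lambda^{l_1+l_2}}{l_1!\,l_2!}.
\]
The sum of $W$ over given values of $K$ and $L$ is $F_KG_L$. In particular, $W_0=F_mG_{L_0}$. We make our choices in the following order.

\emph{Step 1: $u_*$ and $u_\circ$.} Consider
\[
\Sigma=\sum_{j\in\mathbb Z}u_*^{-3j/2}\,\frac{(u_*^j-u_\circ^j)^2}{1+u_\circ^j}.
\]
The $j$th term is at most $(u_\circ^2/u_*^{3/2})^j$ for $j\ge0$, and at most $(u_\circ/u_*^{1/2})^{|j|}$ for $j<0$. As $u_*,u_\circ\to\frac13$, both ratios tend to $3^{-1/2}$ and each term tends to $0$. So $\Sigma\to0$. Fix $u_*$ and $u_\circ$ with $\Sigma\le\psi_0/8$ and $\|a^\circ-a^*\|_\infty\le\delta/4$.

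\emph{Step 2: a disc.} We have $a_2^\circ<a_2^*$ and $\xi_1(a^\circ)=0$. Choose a closed disc $\mathcal D\subset(0,1)^2$ about $a^\circ$, of radius at most $\delta/4$, such that
\begin{equation}\label{eq:disc}
c_0:=\min_{\mathcal D}\log(a_2^*/a_2)-\max_{\mathcal D}|\xi_1|>0 .
\end{equation}
Then $a^*\notin\mathcal D$. So there is $\xi_0>0$ with $\max(|\xi_1|,|\xi_2|)\ge\xi_0$ on $\partial\mathcal D$.

\emph{Step 3: $\Lambda$ and $L_0$.} Let $L_0$ maximize $G_ju_*^{3j/2}$. For a number $T\ge2$ to be fixed in Step 4, let $m$ maximize $F_jT^j$. Then
\begin{equation}\label{eq:tilt}
G_{L_0+j}\le G_{L_0}u_*^{-3j/2},\qquad F_{m+j}\le F_mT^{-j}\qquad(j\in\mathbb Z).
\end{equation}
Equivalently, $L_0$ is a mode of $L$ when $l_1,l_2$ are independent Poisson variables with means $\Lambda u_*^{3/2}$ and $\Lambda u_*^3$. Likewise, $m$ is a mode of $K$ when $k_2,k_1$ have means $\Lambda T$ and $\Lambda T^2/\varphi_0$.

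Let $\Pi$ be the law $W/W_0$ on $\{K=m,L=L_0\}$. It is the conditional law of these four Poisson variables, so $k_1$ and $l_2$ are independent under $\Pi$. By Lemma~\ref{lem:mode}, their atoms are $O(\Lambda^{-1/2})$, uniformly in $T\ge2$. Fix $\Lambda$ so that all these atoms are at most $1/(2+4/\xi_0)$.

\emph{Step 4: $m$ and $\cC$.} Let $Y=5+m\max_{\mathcal D}|\xi_1|+L_0\max_{\mathcal D}|\xi_2|$, and put
\[
\cC=\{(\varrho,a):\ a\in\mathcal D,\ |y|\le Y\}.
\]
We show that the three claims hold for large $T$. Below, $C$ does not depend on $T$. By Lemma~\ref{lem:mode}, $m\to\infty$ as $T\to\infty$.

For (i), inequality~\eqref{eq:disc} gives, on $\cC$,
\[
\log(\varrho/\varrho^*)=y+m\log(a_2^*/a_2)+L_0\log(u_*/\bar a_1)\ge c_0m-C.
\]
This exceeds $\log M$ for large $T$. The bound on $a$ follows from Steps 1 and 2.

For (ii), formula~\eqref{eq:h} gives
\[
e^{h^*}=(a_2^*)^{K-m}u_*^{L-L_0},\qquad e^{h^\circ}=(a_2^\circ)^{K-m}u_\circ^{L-L_0}.
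\]
By~\eqref{eq:tilt} and $\psi(a,b)\le(a-b)^2/b$, the terms with $K=m$ add up to at most $W_0\Sigma\le\psi_0W_0/8$. For $K=m+j$ with $j\ge1$, both $e^{h^*}$ and $e^{h^\circ}$ are at most $C$, and $|h^*-h^\circ|\le C(j+L)$. Hence $\psi(e^{h^*},e^{h^\circ})\le C(j+L)$. Since $\sum_L(1+L)G_L<\infty$, these terms add up to at most $CF_m\sum_{j\ge1}jT^{-j}$. For large $T$, this is below $\psi_0W_0/8$.

For (iii), draw the counts from $\Pi$, and draw $Z_\gamma$ independently. Then $h=y+\xi_1k_1+\xi_2l_2$. It suffices to show that $|h+Z_\gamma|<1$ has probability at most $\frac12$. There are three cases.
\begin{itemize}
\item If $a\in\partial\mathcal D$, one of $k_1,l_2$ has a coefficient of size at least $\xi_0$. Condition on the other one and on $Z_\gamma$. The event then allows at most $1+2/\xi_0$ values, and Step 3 applies.
\item If $|y|=Y$, then $|h|\ge5$, because $k_1\le m$ and $l_2\le L_0$. For $|\gamma|\le2$, we have $|Z_\gamma|\le4$ with probability at least $\frac12$.
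\item If $|\gamma|=2$, the density of $Z_\gamma$ is below $\frac14$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Constants in this proof do not depend on $N$. In both designs, any given $j$ agents all participate with probability at most $(\Lambda/N)^j$. For fixed $j$, the ratio of this probability to $(\Lambda/N)^j$ tends to $1$. By convergence of factorial moments, $(n_1,n_2)$ tends to a pair of independent Poisson variables of mean $\Lambda$. The same holds for the counts of the other agents, given that a specified agent participates. In particular, the probability of given values $(n_1,n_2)$ can be written as
\[
\chi_N\,\frac{\Lambda^{n_1+n_2}}{n_1!\,n_2!},\qquad\text{where }0\le\chi_N=\chi_N(n_1,n_2)\le1\text{ and }\chi_N\to e^{-2\Lambda}.
\]

\emph{Vectors that are constant on each group.} Let $x_i=a_j$ in group $j\in\{1,2\}$. In design (b), let $x_i=\frac12(1+\gamma/\sqrt{\Lambda N})$ in group $3$. Let $\cC_N$ be the set of such pairs $(\varrho,x)$ with $(\varrho,a)\in\cC$ and $|\gamma|\le2$. In design (a), we take $\gamma=0$. Collecting the observations with the same four counts gives
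\begin{equation}\label{eq:Hsym}
H(\varrho,x)=\sum_{K\ge m}\chi_N\,W\;\E\,\psi\big(\ind{K=m}+e^{h^*},\ \ind{K=m}+e^{h+Z}\big).
\end{equation}
Here $Z$ is a sum of $n_3$ independent terms $\log(1\pm\gamma/\sqrt{\Lambda N})$ with fair signs.

At $(\varrho^\circ,a^\circ)$ with $\gamma=0$, dominated convergence and Lemma~\ref{lem:poisson}(ii) give
\[
\limsup_{N\to\infty}H\le e^{-2\Lambda}\psi_0W_0/4 .
\]
For a lower bound, keep only the finitely many terms of~\eqref{eq:Hsym} with $K=m$ and $L=L_0$. There $h^*=0$, so the expectation is at least $\E\tilde\psi(h+Z)$. In design (b), $n_3=\Lambda N-O(1)$ for these terms. So the central limit theorem gives $\E\tilde\psi(h+Z)\to\E\tilde\psi(h+Z_\gamma)$, uniformly in $h$ and $|\gamma|\le2$. In design (a), $Z=Z_0=0$.

Let $\partial\cC_N$ denote the boundary within the space of group-constant vectors. Lemma~\ref{lem:poisson}(iii) gives
\[
\liminf_{N\to\infty}\min_{\partial\cC_N}H\ge e^{-2\Lambda}\psi_0W_0/2 .
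\]
Hence $\min_{\cC_N}H<\min_{\partial\cC_N}H$ for large $N$.

\emph{The remaining directions.} Fix a point of $\cC_N$, and let $v\in\R^n$ have sum zero on each group. By symmetry, the first derivative of $H$ in the direction $v$ vanishes. The second derivative is
\[
\sum_{\text{groups}}\big(\partial_{ii}H-\partial_{ij}H\big)\sum_{l\text{ in the group}}v_l^2,
\]
where $\partial_i=\partial/\partial x_i$ and $i\ne j$ are any two members of the group. Write $P=Q_{\varrho^*,\alpha}$ and $Q=Q_{\varrho,x}$. For all $i$ and $j$,
\[
\partial_{ij}H=\sum_{o:\,K\ge m}\Big[P\,\frac{\partial_iQ\,\partial_jQ}{Q^2}+\Big(1-\frac PQ\Big)\partial_{ij}Q\Big].
\]
We have $\partial_{ii}Q=0$. Also, $|\partial_iQ|\ge Q$ when $i\in A$ and $K>m$. Therefore
\[
\partial_{ii}H\ge\varrho^*\,\Pr(i\in A,\ K>m\mid S=1)\ge c/N
\]
for some $c>0$ and large $N$, by the Poisson limit.

For $i\ne j$, we have $|\partial_iQ|\le CQ\ind{i\in A}$ and $|\partial_{ij}Q|\le CQ\ind{i,j\in A}$. For a fixed panel, the sum of $P+Q$ over the verdicts is at most $C\omega(A)2^{n_1+n_2}$. The number $2^{n_1+n_2}$ counts the subsets of the first two groups that lie in the panel. Summing over these subsets gives
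\[
|\partial_{ij}H|\le C\,\E\big[2^{n_1+n_2}\ind{i,j\in A}\big]\le4C(\Lambda/N)^2(1+\Lambda/N)^{2N}=O(N^{-2}).
\]
So for large $N$, the second derivative in each direction $v\ne0$ is positive throughout $\cC_N$.

Fix such an $N$. By compactness, for all small $r>0$,
\[
H(\varrho,x+v)>H(\varrho,x)\qquad\text{whenever }(\varrho,x)\in\cC_N\text{ and }0<\|v\|_2\le r .
\]
Let $\cC'$ consist of the points $(\varrho,x+v)$ with $(\varrho,x)\in\cC_N$ and $\|v\|_2\le r$. A boundary point of $\cC'$ has $(\varrho,x)\in\partial\cC_N$ or $\|v\|_2=r$. In either case $H>\min_{\cC_N}H$ there. The bounds on $\varrho$ and $x$ follow from Lemma~\ref{lem:poisson}(i), for large $N$ and small $r$.
\end{proof}

\section{Proof of the Result on Routine Panels}\label{app:audit}
\begin{proof}[Proof of Lemma~\ref{lem:routine}]
Put $d_i=x_i-\mu_i$ and $\|d\|^2=\frac1n\sum_id_i^2$. Define
\[
e_i=\frac{d_i(R_i-\mu_i)}{\mu_i\bar\mu_i},\qquad Y=\frac{b_x}{b_\mu}-1=\prod_{i\in A}(1+e_i)-1 .
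\]
Then $\Gamma=\E_k\log(1+qY)$, $0\le1+e_i\le1/c$, $|e_i|\ge|d_i|$, and $\E[e_i\mid S]=(S-p)\lambda_i$. Let $\nu_{i,s}=\E[(1+e_i)^\tau\mid S=s]$. The left side of~\eqref{eq:reject} is $\prod_i\nu_{i,s}$, so that inequality follows from
\begin{equation}\label{eq:avg}
\frac1n\sum_i\nu_{i,s}\le1-c_1 .
\end{equation}

\emph{Step 1: bounds for every $k$.} In Steps 1 and 2, the constants $C$ and $C_0$ depend only on $k$ and $c$. Put $v=p\Delta^2$.

The factors $1+(S-p)\lambda_i$ are nonnegative. By Maclaurin's inequality, the average of their $k$-fold products is at most the $k$th power of their mean. Since $\E(S-p)=0$ and $\E|S-p|^j\le p$ for $j\ge2$,
\[
\E_kY\le\E\big(1+(S-p)\lambda(x)\big)^k-1\le Cp\,\lambda(x)^2 .
\]
Each verdict vector of a routine panel has probability at least $c^k$, and the products of distinct $e_i$ are orthogonal under $b_\mu$. Hence $\E_kY^2\ge c^k\|d\|^2$. Also, $Y\le c^{-k}$ on routine panels, and $\log(1+y)\le y-y^2/C$ on $[-1,c^{-k}]$. For a suitable $C_0\ge1$, we obtain
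\begin{equation}\label{eq:gain}
\Gamma\le C_0\,qp\,\lambda(x)^2-q^2\|d\|^2/C_0,\qquad \lambda(x)^2\le C_0\Delta^2\|d\|^2 .
\end{equation}

For a lower bound on $\Gamma^*$, take $x=0$, so that $\lambda_i\le-c\Delta$ for all $i$. The factors $1+(S-p)\lambda_i$ are then decreasing in $S$ and have mean one. By Chebyshev's association inequality, deleting all but two of them does not increase the mean of their product. So $\E_kY\ge p\bar p\,c^2\Delta^2\ge c^2v/2$. Now use $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, with $q$ a small multiple of $v$. After enlarging $C_0$, this gives $\Gamma^*\ge v^2/C_0$.

We require $\delta_0\le v^2/(2C_0)$. On $\cG$, inequalities~\eqref{eq:gain} then give
\[
\frac{v^2}{2C_0}\le\Gamma\le\Big(C_0^2qv-\frac{q^2}{C_0}\Big)\|d\|^2,\qquad \Gamma\le C_0\lambda(x)^2,
\]
and therefore
\begin{equation}\label{eq:basic}
\frac v{2C_0^3}\le q\le C_0^3v,\qquad \|d\|^2\ge\frac1{2C_0^6},\qquad \lambda(x)\le-\frac v{2C_0}.
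\end{equation}

\emph{Step 2: the case $p\Delta\le\eps_0$.} Since $v\le\eps_0$, we have $q\le\frac12$ on $\cG$ for small $\eps_0$. Take $\tau=\frac12$. On $[-1,1/c]$, we have $\sqrt{1+e}\le1+e/2-e^2/C$. Since $-C\Delta\le\lambda(x)\le0$,
\[
\frac1n\sum_i\nu_{i,s}\le1+\frac{(s-p)\lambda(x)}2-\frac{\|d\|^2}{C}\le1+Cp\Delta-\frac1{2CC_0^6}.
\]
For small $\eps_0(k,c)$, this proves~\eqref{eq:avg}.

\emph{Step 3: the case $k=2$.} Constants may now depend on $p$ and $\Delta$ as well, but not on $n$, the crowd, or $\delta_0$.

For a fixed pair $A$, consider the positive part of $\E[\log(1+qY)\mid A]$. It is a continuous function of $q$ and the parameters of the two agents, which range over a compact set. It vanishes at $q=1$, where the expectation is $-\sum_{i\in A}\kl(\mu_i,x_i)$. Since $\Gamma\ge v^2/(2C_0)$ on $\cG$, uniform continuity gives $q\le1-c_2$ on $\cG$, for some $c_2>0$.

We next find a direction in which $\Gamma$ increases. For $A=\{i,j\}$, we have $\sum_ld_l\,\partial_{x_l}Y=2Y-e_i-e_j$. Let $\sigma$ be the posterior under $(q,x,\mu)$, so that $\bar\sigma=\bar q/(1+qY)$. Since $\E e_i=0$,
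\[
\frac{\bar q}q\sum_id_i\,\partial_{x_i}\Gamma-2\bar q\,\partial_q\Gamma
=-\E_k\Big[\bar\sigma\sum_{i\in A}e_i\Big]=\E_k\Big[\sigma\sum_{i\in A}e_i\Big].
\]
Write $R_i-\mu_i=(R_i-x_i)+d_i$, and use $x_i\bar x_i\,\partial_{x_i}\Gamma=\E_k[\ind{i\in A}\sigma(R_i-x_i)]$. This yields
\begin{equation}\label{eq:ascent}
\sum_id_i\Big(\frac{\bar q}q-\frac{x_i\bar x_i}{\mu_i\bar\mu_i}\Big)\partial_{x_i}\Gamma-2\bar q\,\partial_q\Gamma
=\E_k\Big[\sigma\sum_{i\in A}\frac{d_i^2}{\mu_i\bar\mu_i}\Big]\ge c^2q\|d\|^2 .
\end{equation}
The last step uses $\E[\sigma\mid A]\ge c^2q$, which holds because $\sigma\ge qb_x$ and each pair of verdicts has probability at least $c^2$. By~\eqref{eq:basic}, the left side of~\eqref{eq:ascent} is a derivative of $\Gamma$ along a vector with bounded entries, and it is at least some $2c_3>0$ on $\cG$.

Fix $\eps\in(0,1)$, and call agent $i$ \emph{extreme} if $\min(x_i,\bar x_i)\le\eps$. Where $q\le1-c_2/2$, we have $1+qY\ge c_2/2$. So in that region $|\partial_{x_i}\Gamma|=O(1/n)$, and the second derivative of $\Gamma$ along any vector with bounded entries is $O(1)$.

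Hence there are $c_4,c_5>0$, independent of $\eps$, with the following property. Suppose a point of $\cG$ has fewer than $c_4n$ extreme agents. Setting their entries in the above vector to zero leaves a derivative of at least $c_3$. Move along the resulting vector by a small constant multiple of $\eps$. The point stays in $[0,1]^{n+1}\cap\{\lambda\le0\}$, by~\eqref{eq:basic}, and $\Gamma$ increases by at least $c_5\eps$. If $\delta_0<c_5\eps$, this contradicts the definition of $\Gamma^*$. For such $\delta_0$, every point of $\cG$ therefore has at least $c_4n$ extreme agents.

Every agent has $\nu_{i,s}\le c^{-\tau}$. For an extreme agent, one verdict has $1+e_i\le\eps/c$, and the other has conditional probability at most $1-c$. So $\nu_{i,s}\le c^{-\tau}(1-c+\eps^\tau)$ for that agent. Choose $\tau\in(0,\frac12]$ with $c^{-\tau}(1-c_4c/2)<1$. Then choose $\eps$ with $\eps^\tau=c/2$, and finally $\delta_0<c_5\eps$. This proves~\eqref{eq:avg}.

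In both cases, the remaining claims follow from~\eqref{eq:basic} after decreasing $c_1$.
\end{proof}

\section{Proof of the Four-Agent Lemma}\label{app:four}
\begin{proof}[Proof of Lemma~\ref{lem:four}]
Let $m_j=qs^j+\bar qz_1^j$ along the curve $\theta_s$. On $[0.9,1]$,
\[
m_1=2\eps,\qquad m_2=5\eps^2,\qquad m_3=s\eps^2+O(\eps^3),\qquad m_4=s^2\eps^2+O(\eps^3).
\]
These expansions may be differentiated in $s$, since each $m_j$ is a smooth function of $(s,\eps)$ near $\eps=0$.

Let $Q_j$ and $P_j$ be the probabilities of a given verdict vector with $j$ flags, under $\theta_s$ and $\theta^*$ respectively. Each $Q_j$ is positive on $[0.9,1]$ and is an affine function of $m_1,\dots,m_4$. So $D(\theta_s)$ is continuously differentiable, $Q_j'=O(\eps^2)$, and
\[
\frac{d}{ds}D(\theta_s)=\sum_{j=0}^4\binom4j\Big(1-\frac{P_j}{Q_j}\Big)Q_j' .
\]
We have $Q_2=m_2-2m_3+m_4$, $Q_3=m_3-m_4$, and $Q_4=m_4$. Thus, as $\eps\to0$,
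\[
\eps^{-2}(Q_2',Q_3',Q_4')\to(2s-2,\ 1-2s,\ 2s).
\]
Moreover, $P_j/Q_j\to1$ for $j=0,1$, while $P_2/Q_2\to5/(5-2s+s^2)$, $P_4/Q_4\to0$, and $P_3\sim14\eps^3$.

For fixed $s<1$, we have $P_3/Q_3\to0$. Therefore
\[
\eps^{-2}\frac d{ds}D(\theta_s)\to4-6s+\frac{12s(1-s)(2-s)}{5-2s+s^2},
\]
which is less than $-1$ at $s=0.9$. At $s=1$, we have $Q_3=\bar qz_1^3\bar z_1\sim8\eps^3$, so $P_3/Q_3\to7/4$. The limit is then $2-4(1-7/4)=5>0$.
\end{proof}

\end{document}
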